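# On the Number of Columns Needed to Minimize the Training Error of ECOC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the column selection problem for error-correcting output codes (ECOC), a pool of columns with fixed binary classifiers is given, and a subset minimizing the training error of Hamming decoding is sought. We determine how long the shortest optimal subset can be, in the worst case over pools and classifier outputs. If the columns define different dichotomies of the $l$ classes, the answer for all sufficiently large $l$ is exactly $2^{l-1}-2$. This is one less than the length of the exhaustive code, and it is attained with one example per class. If columns may be repeated without limit and $N$ examples are divided equally among the classes, the answer is $(Nl)^{(1/2+o(1))Nl}$ as $l\to\infty$. No complexity assumption is used.

**Keywords**

ECOC, Column Selection, Ensemble Pruning, Exhaustive Code, Lower Bounds

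## 1. INTRODUCTION

An output code reduces classification into $l$ classes to binary problems. Each column of a code matrix splits the classes into two groups, and a binary classifier is trained for this split. An object is assigned to the class whose row is closest to the vector of outputs [1]. The exhaustive code contains all $2^{l-1}-1$ splits. It soon becomes too long to use, so one tries to keep only some of its columns [1, 2].

Danoyan [3] considered selecting columns from a given pool, with the classifiers fixed, so as to minimize the training error. He proved the decision version NP-complete by a reduction from Minimum Test Collection, which only asks that the rows remain different. For that purpose $l-1$ columns always suffice, by Bondy's theorem [4]. If training error obeyed a similar bound, the search for an optimum could be confined to short codes. Short codes do exist when margins are large. If every example is closer to its own row than to any other by a fraction $\theta$ of the code length, the sampling argument of [5] leaves $O(\theta^{-2}\log(Nl))$ columns, where $N$ is the number of examples.

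We know of no earlier tight bound for ECOC without a margin assumption. The closest results are Håstad's threshold functions with large weights [6] and their extension by Alon and Vu [7]. Used directly, with one inequality per example, they force $N^{\Theta(N)}$ voters, most of them repeated. There are two obstacles to going further. With different columns, almost every split has to be made indispensable, so we cannot choose convenient ones. With repeated columns, there are about $Nl$ inequalities to exploit, but a column acts on them through a sign matrix of rank one, so its coefficients cannot be chosen independently.

Our aim is to find the worst-case length of the shortest optimal selection in both settings. Theorem 1 shows that, for large $l$, one column of the exhaustive code can always be spared and in general no second one can. Theorem 2 gives the exact leading term of the exponent under unlimited repetition, for classes of equal size. With one example per class the two answers are $2^{l-1}-2$ and $l^{(1+o(1))l^2}$.

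## 2. SHORTEST OPTIMAL SELECTIONS

We use the model of [3], with signs in place of bits. There are $l$ classes and $N=ml$ training examples, $m\ge1$ in each class. The class of example $e$ is $y(e)$. The *pool* consists of columns $a^1,\dots,a^M\in\{\pm1\}^l$, and the classifier of column $j$ outputs $h^j(e)\in\{\pm1\}$. As in [3], these outputs may be arbitrary.

Column $j$ is *right* on $e$ if $h^j(e)=a^j(y(e))$, and *wrong* otherwise. It *separates* two classes if it gives them different signs. Constant columns have no effect and are discarded. Every other column defines a *dichotomy*, an unordered partition of the classes into two nonempty parts.

For a selection $Z\subseteq\{1,\dots,M\}$ and a class $k\ne y(e)$, define the *margin*

$$\rho_Z(e,k)=\frac12\sum_{j\in Z}h^j(e)\bigl(a^j(y(e))-a^j(k)\bigr).\tag{1}$$

This is the Hamming distance from the outputs to row $k$ minus their distance to row $y(e)$. Equivalently, among the selected columns separating $y(e)$ from $k$, it is the number right on $e$ minus the number wrong on $e$. Ties count as errors, so $e$ is classified correctly exactly when all its margins are at least 1.

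A selection is *admissible* if it separates every two classes. It is *optimal* if it is admissible and no admissible selection classifies more examples correctly. An error-free selection is necessarily admissible. In [3] the maximum is taken over all selections. This makes no difference below, because our constructions have error-free selections, and our upper bounds shorten an admissible selection without losing any correctly classified example.

Consider all instances that have an admissible selection and contain each dichotomy at most $\mu$ times. Let $L(l,m,\mu)$ be the largest size of a shortest optimal selection among them. We allow $\mu=\infty$. Copies of a dichotomy may have equal or different outputs.

## 3. POOLS WITH BOUNDED REPETITION

We first recall a known result. A multi-hypergraph on $r$ vertices is a multiset of nonempty vertex sets, called edges. It is *regular* if all $r$ vertices have the same degree. A regular multi-hypergraph is *indecomposable* if no proper nonempty submultiset of its edges is regular.

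**Alon–Vu theorem [7].** *The largest degree $D(r)$ of an indecomposable regular multi-hypergraph on $r$ vertices is $r^{(1/2+o(1))r}$.*

**Theorem 1.** *For all sufficiently large $l$, all $m\ge1$ and all $1\le\mu\le2^l$,*

$$L(l,m,\mu)=\mu(2^{l-1}-1)-1.$$

**Proof.** Put $Q=\mu2^{l-1}$. A selection exceeding the stated size contains every dichotomy $\mu$ times. It separates every two classes by $Q/2$ columns, an even number, so all its positive margins are at least 2. Deleting any one column keeps these margins positive and keeps the selection admissible. This proves the upper bound.

For the lower bound, form $n=\lfloor l/2\rfloor$ disjoint pairs of classes $\{p_t,q_t\}$. Let $B=\{q_1,\dots,q_n\}$ and let $A$ consist of the other classes. The pool has $\mu$ copies of every dichotomy, except that it has $\mu-1$ copies of $A|B$. We will choose the outputs so that the whole pool is the only error-free selection.

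Two classes are separated by $Q/2-1$ columns if they lie on opposite sides of $A|B$, and by $Q/2$ columns otherwise. Let $X_t$ be the set of columns separating $p_t$ from $q_t$. For $s\ge1$ different indices,

$$|X_{t_1}\cap\dots\cap X_{t_s}|=Q/2^s-1.\tag{2}$$

We use one example from each class and name it after its class. On every example not treated below, all columns are right, so the whole pool classifies it correctly. Call a column *forced* if it lies in every selection that correctly classifies the examples treated so far.

*One pair imposes one inequality.* Suppose that numbers $c_j\in\{-1,0,1\}$, $j\in X_t$, have sum 1. Since $|X_t|$ is odd, the number of zeros among them is even. Define the outputs on $p_t$ and $q_t$ as follows.

- Columns with $c_j=1$, and columns outside $X_t$, are right on both examples.
- Columns with $c_j=-1$ are wrong on both.
- Half of the columns with $c_j=0$ are right only on $p_t$, and the other half only on $q_t$.

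Each of the two examples then has exactly $Q/4-1$ wrong columns. In the whole pool, each of its margins is therefore at least $(Q/2-1)-2(Q/4-1)=1$. Moreover, $\rho_Z(p_t,q_t)+\rho_Z(q_t,p_t)=2\sum_{j\in Z\cap X_t}c_j$. Hence any $Z$ that classifies both examples correctly satisfies

$$\sum_{j\in Z\cap X_t}c_j\ge1.\tag{3}$$

Each pair will be used at most once. Unspecified coefficients are zero.

*Step 1: forcing many columns with few pairs.* Let $r$ be the least integer with $\frac12r\log_2r\ge\log_2Q-l/10$. Since $l-1\le\log_2Q\le2l$, we have $r=O(l/\log l)$ and

$$\log_2D(r)=\log_2Q-l/10+o(l).$$

Take an indecomposable regular multi-hypergraph of degree $D(r)$ on $\{1,\dots,r\}$. Its number $f$ of edges lies between $D(r)$ and $rD(r)$. Thus, for large $l$,

$$Q2^{-l/9}\le f\le Q2^{-l/11}.$$

By (2), we can represent its edges by different columns of $X_1\cap\dots\cap X_{r+2}$ and choose one more column $j_0$ there.

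For pair $t\le r$, give the column of an edge $I$ the coefficient $1_I(t)-1_I(t+1)$, with vertices read cyclically. Give $j_0$ the coefficient 1. By regularity, the coefficients sum to 1. For pair $r+1$, give the coefficient 1 to a single edge column.

Adding the first $r$ inequalities (3) shows that $j_0\in Z$. These inequalities then say that, among the selected edges, each vertex has degree at least that of the next. So the selected edges form a regular multi-hypergraph. It is nonempty because of pair $r+1$. By indecomposability, all $f$ edge columns are forced.

*Step 2: forcing about half of the pool.* Let $F$ denote the set of columns shown to be forced so far. An unused pair $t$ can force any set $U\subseteq X_t\setminus F$ with

$$|U|\le|F\cap X_t|+1.\tag{4}$$

For nonempty $U$, give the coefficient 1 to the columns of $U$ and $-1$ to $|U|-1$ columns of $F\cap X_t$. Then (3) implies $U\subseteq Z$. For empty $U$, leave the pair untreated.

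For $t=r+2,r+3,\dots$, put $Y_t=X_t\cap X_{t+1}\cap X_{t+2}$. If $Y_t\setminus F$ satisfies (4), force it and stop. Otherwise, force a set $U_t\subseteq Y_t\setminus F$ of size $|F\cap X_t|+1$.

Step 1 gives $|U_{r+2}|\ge f$. The sets $U_t$ are disjoint, and $U_t\subseteq X_{t+1}\cap X_{t+2}$. As long as the process continues, therefore,

$$|U_{t+1}|\ge|U_t|,\qquad |U_{t+2}|\ge|U_{t+1}|+|U_t|\ge2|U_t|.$$

Since $f\ge Q2^{-l/9}$ and the pool has fewer than $Q$ columns, the process stops at some $t\le r+4+2l/9$. For large $l$ we have $t+2<n$.

Now all $Q/8-1$ columns of $Y_t$ are forced. By (2), at most $Q/8$ columns of $X_{t+1}\cap X_{t+2}$ remain, and pair $t+1$ forces them by (4). After this, at least $Q/4-1$ columns of $X_{t+2}$ are forced and at most $Q/4$ remain. Pair $t+2$ forces these. Thus the entire set $X=X_{t+2}$ is forced.

*Step 3: forcing the rest.* Write $p=p_n$ and $q=q_n$. Let the columns wrong on $p$ be those of $X$, except for one copy of $(A\setminus\{p\})\,|\,(B\cup\{p\})$.

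Fix a class $k\ne p$. Moving $p$ to the other side is an involution on the dichotomies separating $p_{t+2}$ from $q_{t+2}$, and it changes whether $p$ is separated from $k$. So among all $Q/2$ copies of these dichotomies, including the missing copy of $A|B$, exactly $Q/4$ separate $p$ from $k$. The involution exchanges $A|B$ with the excepted dichotomy, so exactly one of these two separates $p$ from $k$. Hence exactly $Q/4-1$ columns wrong on $p$ separate $p$ from $k$. In the whole pool, the margin of $p$ is therefore 1 against each class of $B$ and 2 against each other class.

Treat $q$ in the same way, with $A$ and $B$ exchanged. The whole pool is now error-free.

Let $Z$ be any error-free selection. It contains $X$, so every column it omits is right on both $p$ and $q$. An omitted column cannot separate $p$ from a class of $B$, or $q$ from a class of $A$, since that margin would drop below 1. It must thus be constant on $B\cup\{p\}$ and on $A\cup\{q\}$. These sets intersect and cover all classes, and the pool has no constant column. Hence $Z$ is the whole pool. ∎

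For different dichotomies, Theorem 1 gives $2^{l-1}-2$. If the columns only have to be different as vectors, take $\mu=2$ and represent the two copies of each dichotomy by opposite vectors. The answer is then $2^l-3$.

For $\mu=1$ the pool can also be taken to be the exhaustive code itself. Add the missing column and make it wrong on every example. Removing it from a selection never lowers a margin, so all the other columns are still needed.

## 4. POOLS WITH UNBOUNDED REPETITION

We use two classical facts. First, a Hadamard matrix of order $q+1$ exists for every prime $q\equiv3\pmod4$ [8]. By the prime number theorem for progressions, the largest Hadamard order not exceeding $x$ is thus $(1-o(1))x$. Second, the vertices of a finite connected graph can be ordered so that consecutive vertices are at distance at most 3 [9].

Altering a character on a small subspace produces a small Fourier coefficient, and a chain of such coefficients produces rapid growth. This idea comes from [6, 7]. The next lemma puts it in a form that we can apply to both factors of a rank-one matrix at once.

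**Lemma.** *For every sufficiently large integer $P$ there are a set $\Omega$ with $|\Omega|\le P$, an orthogonal basis of $\mathbb R^\Omega$ consisting of sign vectors, a list $b_1,\dots,b_g$ of different basis vectors, sets $T_1,\dots,T_g\subseteq\Omega$ and an integer $K$ such that $g=(1-o(1))P$, $K=P^{1/2-o(1)}$ and*

$$K\,b_i1_{T_t}=b_i+(\text{a sum of unlisted basis vectors})\quad\text{whenever }|i-t|\le1.\tag{5}$$

*Here $b_i1_{T_t}$ is the pointwise product.*

**Proof.** Put $d=\lfloor\log_2P-\sqrt{\log_2P}\rfloor$. Take a Hadamard matrix of the largest order $z\le P/2^d$, so that $z=(1-o(1))P/2^d$. Let $\Omega=\{1,\dots,z\}\times\mathbb F_2^d$. The basis consists of the vectors $R\otimes\chi_\gamma$, where $R$ is a row of this matrix and $\chi_\gamma(x)=(-1)^{\gamma\cdot x}$.

Let $G$ be the set of $\gamma\in\mathbb F_2^d$ whose Hamming weight is within $d^{2/3}$ of $d/2$. Chebyshev's inequality gives $|G|=(1-o(1))2^d$. The set $G$ is connected in the cube, so we can order it with consecutive distances at most 3. For each $\gamma$ in this order, list all $z$ vectors $R\otimes\chi_\gamma$.

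Fix $t$. The vectors $\gamma$ belonging to the $b_i$ with $|i-t|\le1$ all equal 1 on a common set $J$ of at least $d/2-d^{2/3}-6$ coordinates. Take a maximal linear code supported on $J$ whose nonzero words have weight greater than $2d^{2/3}$. By maximality, the balls of radius $2d^{2/3}$ around its words cover $\mathbb F_2^J$. Its dimension is therefore at least $|J|-2d^{2/3}\log_2(d+1)$. For large $d$ it has a linear subcode $C$ of size $K=2^{\lfloor d/2-d^{3/4}\rfloor}$.

Set $T_t=\{1,\dots,z\}\times C^\perp$. For $b_i=R\otimes\chi_\gamma$ with $|i-t|\le1$,

$$K\,b_i1_{T_t}=\sum_{c\in C}R\otimes\chi_{\gamma+c}.$$

If $c\ne0$, then $|\gamma+c|=|\gamma|-|c|<d/2-d^{2/3}$, so the corresponding vector is unlisted. ∎

**Theorem 2.** *Let $N=ml$. As $l\to\infty$, uniformly in $m\ge1$,*

$$L(l,m,\infty)=(Nl)^{(1/2+o(1))Nl}.$$

*In particular, $L(l,1,\infty)=l^{(1+o(1))l^2}$.*

**Proof.** The upper bound uses a standard cone decomposition, as in [10]. Let $Z$ be admissible. Group its columns into $\tau\le2^{N+l}$ types according to the pair $(a^j,h^j)$, and let $x$ be the vector of multiplicities. The margins of the correctly classified examples are the coordinates of $Wx$, where $W$ has at most $Nl$ rows and entries in $\{-1,0,1\}$.

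By Cramer's rule and Hadamard's inequality, the extreme rays of the cone $\{v:v\ge0,\ Wv\ge0\}$ have integer generators with entries at most $(Nl)^{Nl/2}$. By Carathéodory's theorem, $x=\sum_i\alpha_iv_i$ for at most $\tau$ such generators, with all $\alpha_i>0$. Put

$$x'=\sum_i(\alpha_i-\lceil\alpha_i\rceil+1)v_i.$$

This vector is integral and $0\le x'\le x$. Its coefficients lie in $(0,1]$, so $x'$ has the same support as $x$, and every coordinate of $Wx'$ is positive. It therefore describes an admissible subset of $Z$ that loses no correctly classified example. Its size is at most $4^{N+l}(Nl)^{Nl/2}$, as required.

We prove the lower bound in five steps.

*Step 1: classes and examples.* Let $n$ be the largest power of two not exceeding $\log_2l$. Take a Hadamard matrix of order $n$ with an all-ones row. Denote its other rows by $H_u$, $u\in\mathbb Z_{n-1}$.

Apply the lemma with $P=\lfloor(l-9)/n\rfloor$, obtaining $\Omega',b'_j,g',T'_j,K'$. Apply it again with $P=m|\Omega'|$, obtaining $\Omega,b_i,g,T_i,K$. Then

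$$n^2gg'=(1-o(1))Nl,\qquad KK'=(Nl)^{1/2-o(1)}.\tag{6}$$

Choose a map $\pi:\Omega\to\Omega'$ taking each value at most $m$ times. The *main classes* are indexed by $\{1,\dots,n\}\times\Omega'$ and the *main examples* by $\{1,\dots,n\}\times\Omega$. Example $(w,\xi)$ belongs to class $(w,\pi(\xi))$. The remaining classes are *auxiliary*. There are at least nine of them, and we name nine $o_0,\dots,o_8$. On every example that is not main, all columns will be right.

The *matrix of a column* is $ha^{\mathsf T}$, restricted to main examples and main classes. Every rank-one sign matrix can be realized in this way. A *cell* is a matrix

$$(H_u\otimes b)(H_{v+1}\otimes b')^{\mathsf T},\qquad u\ne v+1,$$

where $b$ and $b'$ belong to the two bases. When $b=b_i$ and $b'=b'_j$, we write it as $[u,i;v,j]$. Cells are orthonormal for the inner product that averages over all entries. Since $H_{v+1}$ is orthogonal both to the all-ones row and to $H_u$, every linear combination $S$ of cells satisfies

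$$\sum_kS(e,k)=0\ \text{ for each }e,\qquad\sum_eS(e,y(e))=0.\tag{7}$$

*Step 2: a chain through almost all cells.* Join $u,v\in\mathbb Z_{n-1}$ when $u-v\notin\{0,1,-1\}$. For large $n$ this graph is connected and has even degree $n-4$, so it has an Euler circuit. Fix also a path through all points of the grid $\{1,\dots,g\}\times\{1,\dots,g'\}$ with unit steps.

For each successive edge $u\to v$ of the circuit, traverse the grid path, alternating its direction from edge to edge. At each point $(i,j)$, write down $[u,i;v,j]$ and then $[v,i;u,j]$. We obtain different cells $E_1,\dots,E_s$, where

$$s=(n-1)(n-4)gg'=(1-o(1))Nl.$$

For each $t<s$ we construct a rank-one sign matrix

$$C_t=\lambda_tE_t+\nu_tE_{t+1}+\lambda_tR_t,\tag{8}$$

where $R_t$ is an integer combination of cells outside $\{E_1,\dots,E_s\}$.

Suppose first that $E_t$ and $E_{t+1}$ come from the same edge. With a suitable naming of its ends, $E_t=[u,i;v,j]$ and $E_{t+1}=[v,i';u,j']$, where $|i-i'|,|j-j'|\le1$. Take $C_t=ha^{\mathsf T}$ with

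$$h=H_u\otimes(b_i1_{T_i})+H_v\otimes\bigl(b_{i'}(1-1_{T_i})\bigr),$$

$$a=H_{v+1}\otimes(b'_j1_{T'_j})+H_{u+1}\otimes\bigl(b'_{j'}(1-1_{T'_j})\bigr).$$

These are sign vectors. Expand their product using (5). Every term is a multiple of a cell, because $u-v\ne\pm1$. The terms containing an unlisted vector lie outside the chain. So do the two cross terms $[u,i;u,j']$ and $[v,i';v,j]$, because the graph has no loops. All coefficients are multiples of $1/(KK')$. Thus (8) holds with

$$\lambda_t=\frac1{KK'},\qquad\nu_t=\Bigl(1-\frac1K\Bigr)\Bigl(1-\frac1{K'}\Bigr).$$

At a change of edge, $E_t=[v,i;u,j]$ and $E_{t+1}=[v,i;u',j]$, where $u$ and $u'$ are different neighbours of $v$. Take

$$h=H_v\otimes b_i,\qquad a=H_{u+1}\otimes(b'_j1_{T'_j})+H_{u'+1}\otimes\bigl(b'_j(1-1_{T'_j})\bigr).$$

Then (8) holds with $\lambda_t=1/K'$ and $\nu_t=1-1/K'$.

In both cases $1/\lambda_t$ and $\nu_t/\lambda_t$ are integers. For large $l$ we also have $\nu_t\ge1/2$ and $\lambda_t\le1/4$. The first case occurs at least $s-n^2$ times.

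*Step 3: the pool.* Call every cell other than $E_1,\dots,E_{s-1}$ *free*. The pool has four kinds of columns.

- (a) Sufficiently many copies of columns with matrices $\pm C_t$ for all $t<s$, and $\pm E$ for all free cells $E$. They equal $+1$ on the auxiliary classes.
- (b) Eight columns with matrix $E_1$. The $i$th equals $-1$ on $o_i$ and $+1$ on the other auxiliary classes.
- (c) For each class other than $o_0,\dots,o_8$, one column separating it from all the others.
- (d) Sufficiently many copies of the column separating the main classes from the auxiliary ones.

Columns of kinds (c) and (d) are right on every example. The required numbers of copies are the finite numbers used in the next step.

*Step 4: an error-free selection exists.* Select all columns of kinds (b) and (c). Define integers $\eta_1=-8$ and $\eta_{t+1}=-(\nu_t/\lambda_t)\eta_t$. For each $t<s$, select $|\eta_t|/\lambda_t$ copies of $\operatorname{sign}(\eta_t)C_t$. By (8), the sum of these matrices and $8E_1$ is an integer combination of free cells. Cancel it with further columns of kind (a).

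By (1), every main example now has margin 2 against every other main class. Enough columns of kind (d) make its margins against the auxiliary classes positive, without changing the margins between main classes. Kinds (b) and (c) separate all classes, so the remaining examples are also classified correctly.

*Step 5: every error-free selection is long.* Let $Z$ be error-free. It contains all eight columns of kind (b), since only the $i$th of them separates $o_i$ from $o_0$. Let $S$ be the sum of the matrices of its columns of kinds (a) and (b). For a main example $e$ and a main class $k$, put

$$\Delta(e,k)=S(e,y(e))-S(e,k).$$

If $k\ne y(e)$, then (1) gives $1\le\rho_Z(e,k)\le\Delta(e,k)/2+2$. Hence all entries of $\Delta$ are at least $-2$. By (7) their average is zero, so their average absolute value is at most 4. A cell $E$ has entries $\pm1$ and zero row sums, and therefore

$$|\langle S,E\rangle|=|\langle\Delta,E\rangle|\le4.\tag{9}$$

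Let $x_t$ be the number of selected copies of $C_t$ minus the number of selected copies of $-C_t$. Put $w_1=8$ and $w_{t+1}=\nu_tx_t$. For $t<s$, the coefficient of $E_t$ in $S$ is $w_t+\lambda_tx_t$. If $|w_t|\ge8$, then (9) yields

$$|w_{t+1}|\ge\frac{\nu_t}{\lambda_t}\bigl(|w_t|-4\bigr)\ge\frac{|w_t|}{4\lambda_t}\ge|w_t|.$$

By induction this holds for every $t<s$. At least $s-n^2$ of these steps have $\lambda_t=1/(KK')$. Using (6), we conclude that

$$|Z|\ge|x_{s-1}|\ge|w_s|\ge(KK'/4)^{s-n^2}=(Nl)^{(1/2-o(1))Nl}.$$

By Step 4 every optimal selection is error-free, so this bound applies to all of them. ∎
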